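# Minimax limits of treatment targeting by empirical strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical stratification groups individuals by a baseline prediction of a post-treatment variable, and suggests giving a scarce treatment to those with the highest scores. We ask how much of the treatment effect in the true top stratum is lost because the score must be learned. We consider randomized trials with bounded responses, a known covariate density in dimension $d$, and a margin condition at the cutoff. The score has Hölder smoothness $s<d$, and the conditional treatment effect has smoothness $b\ge0$. Any allocation that ignores the primary outcome loses $n^{-s/(2s+d)}$ in the worst case, and no estimator of the stratum effect is more accurate than this. Tilting the fitted score toward a fitted treatment effect reduces the loss to the product of the two uniform estimation errors. We prove a lower bound $n^{-\xi}$ for all allocations, with $\xi$ explicit, and attain it when $s\le2$, $b=0$, or $b\ge s$. In these cases, the product rate is optimal exactly when $b\ge s$. For example, with $d=3$, $s=2$, and no smoothness of the treatment effect, the optimal loss is $n^{-1/2}$, compared with $n^{-2/7}$ for ranking by the fitted score. Rates hold up to logarithms. The lower bounds are proved for the uniform design and a sufficiently large margin constant.

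## 1 Introduction

### 1.1 Motivation and research questions

Post-treatment variables (PVs), such as compliance or an adverse event, often indicate who benefits from a treatment. Cheng, Wang and Zhang (2026) use this information through an *empirical score*, which is a baseline prediction of the potential PV responses. They identify treatment effects within strata of this score and develop influence-function estimators for summaries of those effects.

An advantage of their framework over principal stratification is that the strata are functions of baseline covariates, so they can guide decisions. Both of their applications end with such a recommendation. In the National Job Corps Study, for example, they suggest prioritizing people with high compliance scores when resources are limited.

The effect that supports this recommendation belongs to a stratum of the *true* score. An agency must work with a fitted score and will misclassify people near the cutoff. Debiasing an estimate of the effect does not change who is treated. This raises two questions. How much of the stratum effect is lost by ranking on the fitted score? How much of that loss can any procedure recover?

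Earlier work addresses neighboring questions. Chen, Chen and Gao (2025) study inference on integrals over an unknown upper level set, and Wu et al. (2026) study effect curves indexed by an estimated score. Athey, Keleher and Spiess (2023) and Fernández-Loría et al. (2024) combine predictive scores with experimental outcomes to improve targeting. Policy learning bounds regret against the best member of a given class of rules (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). To our knowledge, the minimax loss against the top stratum of an unknown auxiliary regression has not been determined.

### 1.2 Our contributions

We make three contributions under the trial model of Section 2. First, we show that the first-order loss from ranking on a fitted score cannot be removed by any use of the PV data alone. Second, we give a simple ranking whose loss is a product of two estimation errors. Third, and mainly, we prove a lower bound for all procedures. We match it up to logarithms when the score has smoothness at most two, when the treatment effect is unrestricted, and when the effect is at least as smooth as the score.

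Two consequences follow in these cases. The stratum effect can be delivered at a polynomially faster rate than it can be estimated. Moreover, the product rate is polynomially suboptimal when the effect is rougher than the score, which is the situation in which predictive targeting is most attractive.

## 2 The targeting framework

### 2.1 Preliminaries and a motivating example

We observe $n$ independent copies of $(X,Z,M,Y)$, consisting of covariates $X\in\mathcal X=[-1,1]^d$, a binary treatment $Z$, a PV $M\in[0,1]$, and an outcome $Y\in[0,1]$. The observed $M$ and $Y$ equal the potential values $M(Z)$ and $Y(Z)$.

**Assumption 1 (Known design).** The covariates have a known density $p$, bounded above and away from zero. Given $X$, treatment is independent of the potential values. The probabilities $\pi_z(X)=\mathbb P(Z=z\mid X)$ are known and bounded away from zero.

We call the case of uniform $X$ and $\pi_1\equiv1/2$ the *uniform design*. Put
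$$h_z(x)=\mathbb E[M\mid Z=z,X=x],\qquad \mu_z(x)=\mathbb E[Y\mid Z=z,X=x],\qquad \Delta=\mu_1-\mu_0 .$$
The empirical score $\tau$ is any one of the three choices highlighted by Cheng et al. (2026): $h_1$, $h_0$, or $h_1-h_0$.

As an example, consider an agency that has run a trial of a training program and can offer places to a fraction $q\in(0,1)$ of those eligible. Its register supplies the covariate distribution. The PV is participation, and $\tau=h_1-h_0$ is the compliance score.

### 2.2 Definition of the shortfall

**Assumption 2 (Margin).** There is a cutoff $t$ such that $\mathbb P\{\tau(X)>t\}=q$ and
$$\mathbb P\{|\tau(X)-t|\le u\}\le Bu\quad\text{for all }u>0 .$$

This holds if $\tau(X)$ has a density bounded by $B/2$. The top stratum is $A=\{x:\tau(x)>t\}$.

An *allocation* is a treatment probability $a:\mathcal X\to[0,1]$ with $\mathbb E\,a(X)=q$. Its gain over treating no one is
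$$V(a)=\int a\,\Delta\,p\,dx .$$
We identify sets with their indicators. Thus $V(A)/q=\mathbb E[Y(1)-Y(0)\mid\tau(X)>t]$ is the group-based effect in Remark 2 of Cheng et al. (2026).

A *rule* $\widehat a$ is an allocation computed from the data, possibly with randomization. Its *shortfall* is
$$S(\widehat a)=\{V(A)-V(\widehat a)\}_+ .$$
The positive part prevents a surplus in one sample from offsetting a deficit in another.

### 2.3 The smoothness model

For $\beta>0$, let $\Sigma(\beta,L)$ be the usual Hölder ball on $\mathcal X$. Derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let $\Sigma(0,L)$ contain all measurable functions bounded by $L$.

**Assumption 3 (Smoothness).** $\tau\in\Sigma(s,L)$ and $\Delta\in\Sigma(b,L)$, where $0<s<d$, $b\ge0$ and $L\ge1$.

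The choice $b=0$ leaves the treatment effect unrestricted. For a given design, let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. Rules may use $(s,b,L,B,q)$. Positive constants $c$ and $C$ depend only on these quantities, on $d$ and on the design. Rate statements hold for all sufficiently large $n$.

## 3 Allocation rules and their limits

### 3.1 Outcome-blind rules

Call a rule *outcome-blind* if it uses only $(X_i,Z_i,M_i)_{i\le n}$. Ranking by any fitted PV regression is such a rule.

**Theorem 1 (Limits of outcome-blind targeting and of estimation).** *Under Assumptions 1–3, there is an outcome-blind rule with*
$$\sup_{\mathcal P}\mathbb E\,S(\widehat a)\le C(\log n/n)^{s/(2s+d)} .$$
*For the uniform design and $B\ge B_0(d,s,b,q)$, every outcome-blind rule $\widehat a$ and every estimator $\widehat V$ based on the full data satisfy*
$$\min\Big\{\sup_{\mathcal P}\mathbb E\,S(\widehat a),\ \sup_{\mathcal P}\mathbb E\,|\widehat V-V(A)|\Big\}\ge c\,n^{-s/(2s+d)}(\log n)^{-2}.$$

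These rates do not improve as $b$ increases. The second lower bound might suggest that outcome data cannot help with targeting either. They can, because a rule only has to do as well as $A$. It does not have to identify $A$ or evaluate it.

### 3.2 A tilted ranking

Given fitted functions $\widehat\tau$ and $\widehat\Delta$, let $a_\rho$ treat the top fraction $q$ according to
$$\widehat\tau(x)+\rho\,\widehat\Delta(x),$$
with ties broken at random.

**Theorem 2 (Product bound).** *Suppose Assumption 2 holds, $\|\widehat\tau-\tau\|_\infty\le\varepsilon$ and $\|\widehat\Delta-\Delta\|_\infty\le\delta$. For every $\rho>0$,*
$$S(a_\rho)\le\frac{B(\varepsilon+\rho\delta)^2}{2\rho},\qquad \int|a_\rho-1_A|\,p\le2B(\varepsilon+\rho+\rho\delta).$$
*In particular, for $\varepsilon,\delta>0$, the choice $\rho=\varepsilon/\delta$ gives $S(a_\rho)\le2B\varepsilon\delta$.*

The inequalities are deterministic, so they allow arbitrary learners and need no sample splitting. One ranking serves every budget at which the margin condition holds. With $\rho=1$, uniform errors of order $o(n^{-1/4})$ give a shortfall of order $o(n^{-1/2})$. Under Assumptions 1–3, standard regression estimators give, up to logarithms, the exponent
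$$\xi_{\rm prod}=\frac{s}{2s+d}+\frac{b}{2b+d}.$$

### 3.3 The minimax shortfall

Define
$$\xi=\min_{\alpha\ge1/(2s+d)}\left[s\alpha+\max\left\{\frac{b}{2b+d},\ \frac{b\{1-(d-1)\alpha\}}{2b+1},\ \frac{1-\{d-1+(s\vee1)\}\alpha}{2}\right\}\right].\tag{1}$$
Let $\xi'=\xi$ if $s\le2$. If $s>2$, let $\xi'$ be given by (1) with the middle term of the maximum deleted.

**Theorem 3 (Bounds for unrestricted rules).** *Suppose Assumptions 1–3 hold.*

*(i) For the uniform design and $B\ge B_0(d,s,b,q)$, every rule satisfies*
$$\sup_{\mathcal P}\mathbb E\,S(\widehat a)\ge c\,n^{-\xi}(\log n)^{-3}.$$
*This remains true for rules that are allowed to violate the budget.*

*(ii) For every design, there is a rule with*
$$\sup_{\mathcal P}\mathbb E\,S(\widehat a)\le C\,n^{-\xi'}(\log n)^4 .$$
*It treats the top fraction $q$ of a fitted score $\widetilde\tau$ that satisfies $\|\widetilde\tau-\tau\|_\infty\le C(\log n/n)^{s/(2s+d)}$ with probability at least $1-C/n$.*

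**Corollary 1 (Sharp exponent).** *In the setting of Theorem 3(i), suppose that $s\le2$, $b=0$, or $b\ge s$. Then the minimax shortfall is $n^{-\xi}$ up to logarithmic factors. Moreover, $\xi=\xi_{\rm prod}$ if $b\ge s$, and $\xi>\xi_{\rm prod}$ if $b<s$.*

The rule in (ii) is still an empirical stratification, based on a score estimate with the usual accuracy. It uses the outcomes only to choose among scores that are consistent with the PV data. In the cases of Corollary 1, leaving this class of allocations cannot improve the exponent.

To interpret (1), set $\ell=n^{-\alpha}$. Fluctuations of the score with width $\ell$ and height $\ell^s$ cannot be resolved when $\alpha\ge1/(2s+d)$. They change stratum membership for a fraction of order $\ell^s$ of the population. The maximum in (1) measures how large a treatment effect can remain undetected among those people. Table 1 evaluates the minimum.

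**Table 1.** The exponent $\xi$ for $0<s<d$.

| Range | $\xi$ |
|---|---|
| $b\ge s$ | $\frac{s}{2s+d}+\frac{b}{2b+d}$ |
| $b<s\le1$ | $\min\left\{\frac{s+b}{2b+d},\ \frac{2s}{2s+d}\right\}$ |
| $s>1,\ b\le\frac{s+1}{2s}$ | $\min\left\{\frac{s+b}{2b+d},\ \frac{s(1+b)}{2bs+s+d-1},\ \frac{3s+1}{4s+2d}\right\}$ |
| $s>1,\ \frac{s+1}{2s}<b<s$ | $\min\left\{\frac{s+b}{2b+d},\ \frac{4bs+s+b}{(2b+1)(2s+d)}\right\}$ |

For example, take $d=3$ and $s=2$, so that the outcome-blind exponent is $2/7$. For $b=0,1,2$, the product exponents are $2/7$, $17/35$ and $4/7$. The minimax exponents are $1/2$, $11/21$ and $4/7$.

**Remark 1 (A positive projected slope).** Cheng et al. (2026) motivate targeting by a positive slope of the linear projected effect curve, which equals $\mathrm{Cov}\{\tau(X),\Delta(X)\}/\mathrm{Var}\{\tau(X)\}$. The lower bounds in Theorems 1 and 3 persist when this slope is required to exceed a sufficiently small positive constant.

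**Remark 2 (The role of the PV).** If $b\le s\le\min(1,d/2)$, the bound in Theorem 3(ii) on the shortfall is attained by a rule that never sees $M$, although its allocation need not be close to $A$. In this range the minimax exponent requires the outcome data, but does not require the variable that defines the strata.

## 4 Relation to policy learning and classification

When the benchmark is the welfare-maximizing allocation, misclassified people are nearly interchangeable with those they displace. This explains fast rates in classification (Audibert and Tsybakov, 2007) and the success of coarse estimates in allocation (Casacuberta and Hardt, 2026). Here the margin condition concerns $\tau$ while the payoff is $\Delta$. People at the cutoff may have very different effects, which is why the loss in Theorem 1 is first order.

Two entries of Table 1 nevertheless have familiar forms. The value $(s+b)/(2b+d)$ is the exponent of Audibert and Tsybakov (2007) for margin parameter $s/b$. The value $s(1+b)/(2bs+s+d-1)$ is the smooth-boundary exponent of Mammen and Tsybakov (1999) and Tsybakov (2004) for noise parameter $1+b$. In our model they arise without a margin condition on $\Delta$ and without assuming that $A$ is optimal.

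Several ingredients are borrowed. Hybrid predictive and causal targeting is proposed by Athey et al. (2023). Perturbing a score by a small multiple of a loss appears in direct loss minimization (McAllester, Hazan and Keshet, 2010). Our upper bound uses cube-by-cube deviation bounds in the spirit of Scott and Nowak (2006). Our lower bounds combine Assouad's method with moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

## 5 Discussion

Under our model, a policy based on empirical strata should use the primary outcome to settle membership near the cutoff. In the cases of Corollary 1, this gives a polynomial improvement whose exponent is determined exactly.

Several questions remain. For $s>2$ and $0<b<s$, the two bounds in Theorem 3 need not agree, and we do not claim that either is sharp throughout that range. Theorems 1 and 3 do not cover $s\ge d$. The rule in Theorem 3(ii) uses the design and the model constants, and it searches a large finite set. Adaptation, efficient computation and unknown designs are left open. The lower bounds apply to any larger model containing $\mathcal P$, including observational ones.

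## Supplementary material

Throughout, $\lambda=\log n$, and $|E|$ is the Lebesgue measure of a set $E$.

### Appendix 1. Proof of Theorem 2

Write $a=a_\rho$ and $D=\int|a-1_A|p$. Since $a$ and $1_A$ have the same mean, Assumption 2 gives
$$\int\tau(1_A-a)p=\int|\tau-t|\,|1_A-a|\,p\ge\int_0^\infty(D-Bu)_+\,du=\frac{D^2}{2B}.$$
The allocation $a$ maximizes $\int(\widehat\tau+\rho\widehat\Delta)ap$. Hence
$$0\le\int(\widehat\tau+\rho\widehat\Delta)(a-1_A)p\le-\frac{D^2}{2B}-\rho\{V(A)-V(a)\}+(\varepsilon+\rho\delta)D .$$
Maximizing over $D$ proves the first inequality. The second follows from $|V(A)-V(a)|\le D$. For $\rho=0$, the same display gives
$$S(a_0)\le D\le2B\varepsilon.\qquad\square\tag{2}$$

### Appendix 2. Proofs of the upper bounds

#### 2.1 Concentration and pilot estimators

The variable $\Gamma=ZY/\pi_1(X)-(1-Z)Y/\pi_0(X)$ is bounded and has conditional mean $\Delta(X)$. Consider any deterministic family of at most $n^C$ bounded functions $\varphi$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all of them satisfy
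$$\Big|\frac1n\sum_i\Gamma_i\varphi(X_i)-\int\Delta\varphi p\Big|\le C\sqrt{\frac{\lambda\|\varphi\|_1\|\varphi\|_\infty}{n}}+C\frac{\lambda\|\varphi\|_\infty}{n}.\tag{3}$$
Weighting $M$ in the same way gives the analogous statement for $\tau$.

For $\beta>0$ and dyadic $w\le1$, let $\Pi_w$ be the $L_2(dx)$ projection onto functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $w$. Its kernel is bounded by $Cw^{-d}$ and vanishes unless both arguments lie in the same cube. On $\Sigma(\beta,L)$, its uniform approximation error is at most $Cw^\beta$.

Estimate the coefficients in a cube-wise orthonormal basis by (3), taking $\varphi$ to be a basis function divided by $p$, with $w\asymp(\lambda/n)^{1/(2\beta+d)}$. This gives estimators such that, with probability at least $1-2/n$,
$$\|\widehat\tau-\tau\|_\infty\le\varepsilon_n:=C(\lambda/n)^{s/(2s+d)},\qquad\|\widehat\Delta-\Delta\|_\infty\le C(\lambda/n)^{b/(2b+d)}.\tag{4}$$
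For $b=0$, take $\widehat\Delta=0$. Equations (2) and (4) prove the upper bound in Theorem 1. From now on, $\Pi_w$ refers to $\beta=b$.

#### 2.2 Candidate strata

Let $\mathcal T$ consist of the functions $\sigma\in\Sigma(s,L)$ that satisfy Assumption 2. The cutoff $t_\sigma$ is unique, because $\sigma$ is continuous on the cube and $p$ is positive. Write $g_\sigma=\sigma-t_\sigma$ and $A_\sigma=\{g_\sigma>0\}$. Comparing quantiles gives
$$\|g_\sigma-g_{\sigma'}\|_\infty\le2\|\sigma-\sigma'\|_\infty .$$

Fix a finite $1/n$-net $\mathcal N\subset\mathcal T$ of $\mathcal T$ in the uniform norm, and set
$$\widehat{\mathcal N}=\{\sigma\in\mathcal N:\|\sigma-\widehat\tau\|_\infty\le2\varepsilon_n\}.$$
If this set is empty, return a fixed $A_\sigma$. On the event (4), it contains some $\sigma^*$ within $1/n$ of $\tau$, and the margin condition gives $V(A_{\sigma^*})\ge V(A)-2B/n$.

Let $j_0$ and $J$ be the smallest integers with $2^{-j_0}\le n^{-1/(2s+d)}$ and $2^{-Js}\le1/n$. Fix $j_0\le j\le J$. On each dyadic cube of side $2^{-j}$, replace $g_\sigma$ by its Taylor polynomial of degree $\lceil s\rceil-1$ at the center, with coefficients rounded to multiples of $1/n$. The resulting function is within $C2^{-js}$ of $g_\sigma$. Let $A_{\sigma,j}$ be the set where it is positive.

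Let $\sigma_0$ be the first element of $\widehat{\mathcal N}$ in a fixed ordering. For $\sigma\in\widehat{\mathcal N}$, define
$$f_{\sigma,j_0}=1_{A_{\sigma,j_0}}-1_{A_{\sigma_0,j_0}},\qquad f_{\sigma,j}=1_{A_{\sigma,j}}-1_{A_{\sigma,j-1}}\quad(j>j_0).$$
Extend $V$ linearly. Telescoping and the margin condition for $\sigma$ give
$$\Big|V(A_\sigma)-V(A_{\sigma_0,j_0})-\sum_{j=j_0}^JV(f_{\sigma,j})\Big|\le C/n.\tag{5}$$

We use two properties of these increments. First, $f_{\sigma,j}$ vanishes outside the band $\{|g_\sigma|\le e_j\}$, where $e_j=C\lambda2^{-js}$. At level $j_0$ this uses $\|g_\sigma-g_{\sigma_0}\|_\infty\le8\varepsilon_n$. The band has measure at most $Ce_j$.

Second, the restriction of $f_{\sigma,j}$ to a cube of side $2^{-j}$ is determined by the cube and two rounded polynomials. All such restrictions therefore lie in one deterministic family of size at most $n^C$.

#### 2.3 Estimating the increments

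For a side length $\ell$, put $w_*=(n\ell^{d-1})^{-1/(2b+1)}$ and
$$\delta_1=n^{-b/(2b+d)},\qquad\delta_2=w_*^{\,b}=(nw_*\ell^{d-1})^{-1/2},\qquad\delta_3=(n\ell^{\,d-1+(s\vee1)})^{-1/2}.$$
Definition (1) says that
$$n^{-\xi}=\max_{\ell\le n^{-1/(2s+d)}}\ell^s\min(\delta_1,\delta_2,\delta_3).\tag{6}$$
Let $\delta(\ell)=\min(\delta_1,\delta_2,\delta_3)$ if $s\le2$, and $\delta(\ell)=\min(\delta_1,\delta_3)$ otherwise. Note that $\delta(\ell)\le1$.

**Lemma 1.** *There are estimators $\widehat V_j$ such that, with probability at least $1-C/n$,*
$$|\widehat V_j(f_{\sigma,j})-V(f_{\sigma,j})|\le C\lambda^2e_j\,\delta(2^{-j})\quad\text{for all }\sigma\in\widehat{\mathcal N},\ j_0\le j\le J .$$

*Proof.* Abbreviate $\ell=2^{-j}$, $e=e_j$, $f=f_{\sigma,j}$ and $g=g_\sigma$. Sums over $Q$ run over the dyadic cubes of side $\ell$ that meet the band. We work on the event where (4) holds and (3) holds for the cube-wise functions below. These range over a deterministic family of size at most $n^C$.

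*Case 1: $\delta(\ell)=\delta_1$.* Use $\widehat V_j(f)=\int\widehat\Delta fp$. By (4), the error is at most $C\lambda e\delta_1$.

*Case 2: $\delta(\ell)=\delta_3<\delta_1$.* Use $\widehat V_j(f)=n^{-1}\sum_i\Gamma_if(X_i)$. Each $Q$ lies in $\{|g|\le C\lambda\ell^{s\wedge1}\}$. By the margin condition, the number of these cubes is $N\le C\lambda\ell^{(s\wedge1)-d}$. Apply (3) to each $f1_Q$ and then use the Cauchy–Schwarz inequality. The total error is at most
$$C\sqrt{\lambda Ne/n}+C\lambda N/n\le C\lambda e\delta_3,$$
because $N/(ne)\le C\delta_3^2$ and $\delta_3\le1$.

*Case 3: $\delta(\ell)=\delta_2<\min(\delta_1,\delta_3)$.* The strict inequalities force $b>0$ and $\ell^{s\vee1}<w_*<\ell$. In particular, $1<s\le2$. Choose a dyadic $w\in(w_*/2,w_*]$ and use
$$\widehat V_j(f)=\frac1n\sum_i\Gamma_i\frac{\Pi_w(fp)(X_i)}{p(X_i)} .$$
The population version is $\int(\Pi_w\Delta)fp$, which is within $Cw^be\le Ce\delta_2$ of $V(f)$.

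For a cube $Q$ with center $x_Q$, set
$$\gamma_Q=\max\{|\nabla g(x_Q)|,\ e/\ell\},\qquad\theta_Q=e/\gamma_Q .$$
On $Q$, the function $g$ is within $C\ell^s$ of its tangent plane. The part of the band in $Q$ therefore lies in a slab of thickness $C\theta_Q$. Such a slab meets a cube of side $w$ in measure at most $C\theta_Qw^{d-1}$. Consequently, $\varphi_Q=\Pi_w(fp1_Q)/p$ satisfies
$$\|\varphi_Q\|_\infty\le C\theta_Q/w,\qquad\|\varphi_Q\|_1\le C\theta_Q\ell^{d-1}.$$
Since $nw\ell^{d-1}\asymp\delta_2^{-2}$ and $\delta_2\le1$, inequality (3) bounds the error from $Q$ by $C\lambda\delta_2\theta_Q\ell^{d-1}$.

Because $Q$ meets the band, $\max(|g|,e)\le C\gamma_Q\ell$ throughout $Q$. Thus
$$\sum_Q\theta_Q\ell^{d-1}=e\sum_Q\frac{|Q|}{\gamma_Q\ell}\le Ce\int_{\mathcal X}\frac{dx}{\max(|g|,e)}\le Ce\lambda .$$
The last step uses the margin condition and $e\ge c/n$. Summing over $Q$ proves the lemma. $\square$

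#### 2.4 Proof of Theorem 3(ii)

Let $\widetilde\tau$ maximize $\sum_j\widehat V_j(f_{\sigma,j})$ over $\sigma\in\widehat{\mathcal N}$, and return $A_{\widetilde\tau}$. This set has probability exactly $q$. On the event (4), $\|\widetilde\tau-\tau\|_\infty\le3\varepsilon_n$.

At each of the $O(\lambda)$ levels, $e_j\delta(2^{-j})\le C\lambda n^{-\xi'}$. The reference term in (5) is the same for every candidate. Lemma 1 therefore gives, with probability at least $1-C/n$,
$$V(A_{\widetilde\tau})\ge V(A_{\sigma^*})-C\lambda^4n^{-\xi'}-C/n .$$
The result follows because $V(A_{\sigma^*})\ge V(A)-2B/n$, $S\le1$ and $\xi'<1$. $\square$

### Appendix 3. Proofs of the lower bounds

We use the uniform design and a small constant $\kappa\le1/8$, chosen last and depending on $(d,s,b,q)$. In this appendix, $c$ and $C$ do not depend on $\kappa$, $L$ or $B$.

#### 3.1 A common construction

Put $\bar q=\min(q,1-q)$ and $o=(1-2q,0,\dots,0)$, so that $\mathbb P(X_1>o_1)=q$. Let $\mathbb B$ be the ball of radius $\bar q/2$ centered at $x_0=o+(\bar q,0,\dots,0)$. Both $\mathbb B$ and its image under the reflection $x\mapsto\bar x=2o-x$ lie in $\mathcal X$. Call a function *odd* if it changes sign under this reflection. On $\mathbb B$, write $y=x-x_0$.

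For $0<R\le R_0:=\bar q/24$, define
$$W_R(y)=(|y|-R)_+^d-R^d .$$
Take a smooth cutoff $0\le\chi\le1$, equal to one for $|y|\le\bar q/4$ and to zero for $|y|\ge\bar q/3$. On $\mathbb B$, set
$$G_R=\chi W_R+(1-\chi)(x_1-o_1).$$
Extend $G_R$ oddly to the reflected ball, and set $G_R=x_1-o_1$ elsewhere.

The derivatives of $W_R$ of order $d-1$ are Lipschitz, uniformly in $R$. Since $s<d$, the $s$-Hölder norm of $G_R$ is uniformly bounded. Also,
$$|\{|G_R|\le u\}|\le Cu\quad\text{for all }u>0.\tag{7}$$
Indeed, $G_R\ge c$ on the part of $\mathbb B$ where $|y|\ge\bar q/4$, so only $W_R$ needs checking. For $u\ge R^d/2$, the set $\{|W_R|\le u\}$ lies in a ball of radius $Cu^{1/d}$. For smaller $u$, it lies in a shell of radius about $2R$ and thickness at most $Cu/R^{d-1}$.

We take $g=\kappa(G_R+H)$ and an effect $\Delta$, where $H$ and $\Delta$ are odd and supported in the two balls. Given $X$, let the potential values be independent Bernoulli variables with means
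$$h_1=\tfrac12+g,\qquad h_0=\tfrac12,\qquad\mu_1=\tfrac12+\Delta,\qquad\mu_0=\tfrac12 .$$
For the score $\tau=h_0$, interchange $h_0$ and $h_1$. Each construction below has three properties:

- the $s$-Hölder norm of $H$ is at most $C$;
- $G_R+H$ satisfies (7);
- $|\Delta|\le\kappa$, and the $b$-Hölder norm of $\Delta$ is at most $C\kappa$.

For small $\kappa$, all Bernoulli means then lie in $[1/4,3/4]$ and Assumption 3 holds. By oddness, $g$ is positive on exactly half of the union of the two balls. Hence $\mathbb P\{g(X)>0\}=q$ and $A=\{g>0\}$, and Assumption 2 holds for $B\ge B_0=C/\kappa$.

For any function $a:\mathcal X\to[0,1]$, whether or not it meets the budget,
$$V(A)-V(a)=2^{-d}\int_{\mathbb B}\Delta\,(\operatorname{sign}g-a^\circ),\qquad a^\circ(x)=a(x)-a(\bar x)\in[-1,1].\tag{8}$$

We also use two elementary testing facts. Suppose $\omega$ is a uniform sign and the laws of the data given $\omega=\pm1$ are within total variation distance $\eta$. Then every statistic $T$ satisfies
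$$\mathbb E(\omega T)\le\eta\|T\|_\infty,\qquad\mathbb P(\omega T\le0)\ge(1-\eta)/2.\tag{9}$$

Finally, fix a smooth radial bump $\psi(v)=\psi_0(|v|)$. Its profile is nonincreasing, equals one on $[0,r_1]$ and vanishes on $[1/3,\infty)$, where $(3r_1)^d=3/4$. Choose it to be concave wherever it is at least $1/4$. On that range, $|\psi_0'|\ge1-\psi_0$.

#### 3.2 Hiding the local share of the top stratum

**Lemma 2.** *Fix $\alpha\ge1/(2s+d)$ and put $\ell=n^{-\alpha}$. For $\ell\le w\le w_0:=\bar q/(2\sqrt d)$, every rule satisfies*
$$\sup_{\mathcal P}\mathbb E\,S(\widehat a)\ge c\kappa\lambda^{-3}\,\ell^s\min\{w^b,(nw^d)^{-1/2}\}.$$

*Proof.* Put $\varepsilon=\ell^s$ and $R=\varepsilon^{1/d}$, so that $G_R=-\varepsilon$ for $|y|\le R$. Let $k$ be the smallest odd integer at least $\lambda$. The cube centered at $x_0$ with side $R'=(\varepsilon/k)^{1/d}/\sqrt d$ lies in this flat region. Since $s<d$, the ratio $R'/\ell$ grows at least as a positive power of $n$.

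*Blocks and cells.* If $2w\le R'$, pack that cube with $\lfloor R'/(2w)\rfloor^d$ cubic blocks of side $2w$. In the concentric cube of side $w$ within each block, pack $\lfloor w/\ell\rfloor^d$ cubic cells of side $\ell$.

If $2w>R'$, use a single block of side $2w$ centered at $x_0$. It lies in $\mathbb B$. Pack its concentric cube of side $R'/2$ with $\lfloor R'/(2\ell)\rfloor^d$ cells.

In both cases, the total number $N$ of cells satisfies $N\ell^d\asymp\varepsilon/k$. Let $0\le\phi_i\le1$ be a rescaled smooth cutoff, supported in block $i$ and equal to one on its concentric cube of side $w$.

*The prior.* Define laws $\nu_+$ and $\nu_-$ by putting mass $2^{1-k}\binom km$ at $2m/k$, for $0\le m\le k$. The law $\nu_+$ uses those $m$ for which $m-(k+1)/2$ is even, and $\nu_-$ uses the others. Their moments agree through order $k-1$, because a $k$th difference annihilates polynomials of lower degree.

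Draw independent uniform signs $\omega_i$. For each cell $Q$ of block $i$, with center $x_Q$, draw $\zeta_Q\sim\nu_{\omega_i}$ independently. On $\mathbb B$, set
$$H=\varepsilon\sum_Q\zeta_Q\,\psi\Big(\frac{x-x_Q}{\ell}\Big),\qquad\Delta=\delta\sum_i\omega_i\phi_i,\qquad\delta=\frac\kappa k\min\{w^b,(nw^d)^{-1/2}\}.$$
The required Hölder bounds follow by scaling.

*The margin.* On a cell, $G_R+H=\varepsilon(\zeta\psi-1)$, with $0\le\zeta\le2$ and $|\zeta-1|\ge1/k$. We claim that $\{|\zeta\psi-1|\le u\}$ occupies at most a fraction $Cku$ of the cell.

This is immediate for $u\ge1/(2k)$. For smaller $u$, the set is empty unless $\zeta>1$. In that case, $\psi$ is confined to an interval of length at most $2u$ inside $[1/4,\,1-1/(4k)]$. There $|\psi_0'|\ge1/(4k)$, which proves the claim. The cells thus add at most $CN\ell^dku/\varepsilon\le Cu$ to (7).

*The oracle's advantage.* Let $F_m=|\{v:(2m/k)\psi(v)>1\}|$, and let $v_1$ be the volume of the ball of radius $r_1$. By Pascal's identity, the means of $|\{\zeta\psi>1\}|$ under $\nu_+$ and $\nu_-$ differ by
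$$2^{1-k}\sum_{m=1}^k(-1)^{m-(k+1)/2}\binom{k-1}{m-1}(F_m-F_{m-1}).$$
The increment at $m=(k+1)/2$ is at least $v_1$ and carries the largest binomial coefficient, which is at least $2^{k-1}/k$. The other increments are nonnegative and total at most $v_1/3$. The difference is therefore at least $2v_1/(3k)$.

Let $N_i$ be the number of cells in block $i$, and put $T_i=\int\phi_i\operatorname{sign}g$. This equals a constant plus $2\ell^d\sum_Q|\{\zeta_Q\psi>1\}|$, with the sum over the cells of the block. Hence
$$\mathbb E(\omega_iT_i)\ge cN_i\ell^d/k.\tag{10}$$

*The PV data do not reveal the signs.* Condition on the covariates and treatments. Suppose $n_Q$ observations from the arm carrying $g$ fall in $Q$ or its reflection. Relative to $\zeta_Q=0$, their PV likelihood is $\prod_l(1+\zeta_QU_l)$. Under $\zeta_Q=0$, the $U_l$ are independent and centered, with $|U_l|\le4\kappa\varepsilon$.

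Expand the product. By moment matching and orthogonality, the squared $L_2$ distance between its mixtures over $\nu_+$ and $\nu_-$ is at most
$$\sum_{m\ge k}\binom{n_Q}{m}(8\kappa\varepsilon)^{2m}.$$
We have $\mathbb E\binom{n_Q}m\le(n\ell^d)^m/m!$ and $n\ell^d\varepsilon^2\le1$. The expectation of this sum is thus at most $2/k!$. Cells are conditionally independent given the signs. So the laws of the $(X,Z,M)$ sample under any two sign vectors are within total variation distance
$$N/\sqrt{k!}=o(1/n).\tag{11}$$

Flipping one sign changes the outcome law by a Kullback–Leibler divergence of at most $Cnw^d\delta^2\le C\kappa^2/k^2$. The outcomes and PVs are independent given the covariates, treatments and signs. By Pinsker's inequality and (11), the bounds in (9) hold for each $\omega_i$ with $\eta\le C\kappa/k$.

*Conclusion when $2w\le R'$.* Put $\widehat T_i=\int\phi_i\widehat a^\circ$. Then $|\widehat T_i|\le(2w)^d\le CN_i\ell^d$. For small $\kappa$, equations (8)–(10) give
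$$\mathbb E\,S(\widehat a)\ge2^{-d}\delta\sum_i\mathbb E\{\omega_i(T_i-\widehat T_i)\}\ge c\delta N\ell^d/k\ge c\delta\varepsilon/k^2 .$$

*Conclusion when $2w>R'$.* There is one sign, and we drop its index. Write $\mathbb E(T\mid\omega)=T_0+\omega m_0$. By (10), $m_0\ge cN\ell^d/k$. The conditional standard deviation of $T$ is at most $2\sqrt N\ell^d=o(m_0)$. Thus $\omega(T-T_0)\ge m_0/2$ with probability tending to one.

By (9), $\omega(\widehat T-T_0)\le0$ with probability at least $1/2-o(1)$. Therefore
$$\mathbb P\{\omega(T-\widehat T)\ge c\varepsilon/k^2\}\ge1/4.\tag{12}$$
Equation (8) again gives $\mathbb E\,S(\widehat a)\ge c\delta\varepsilon/k^2$. The prior is supported in $\mathcal P$, which proves the lemma. $\square$

**Proof of the lower bounds in Theorem 1.** Use the single-block construction with $\alpha=1/(2s+d)$ and $w=w_0$, but take $\Delta=\kappa\omega\phi$. For an outcome-blind rule only (11) is needed, so (12) still holds. It gives $\mathbb E\,S(\widehat a)\ge c\kappa\varepsilon/k^2$, with $\varepsilon=n^{-s/(2s+d)}$.

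For estimation, take $\Delta=\kappa\phi$ under both signs. Then (11) applies to the full data, and $V(A)=2^{-d}\kappa T$. Apply the argument for (12) to $\widehat T=2^d\widehat V/\kappa$. $\square$

#### 3.3 Hiding displacements of the stratum boundary

**Lemma 3.** *Suppose $1<s<d$. Fix $\alpha\ge1/(2s+d)$ and put $\ell=n^{-\alpha}$. For $\ell^s\le w\le\ell$, every rule satisfies*
$$\sup_{\mathcal P}\mathbb E\,S(\widehat a)\ge c\kappa\,\ell^s\min\{w^b,(nw\ell^{d-1})^{-1/2}\}.$$

*Proof.* Put $\varepsilon=\ell^s$ and $R=R_0(\varepsilon/w)^{1/(d-1)}$. Then $R\le R_0$, and $R/\ell\to\infty$ because $s<d$. On the annulus $3R/2\le|y|\le5R/2$, the radial derivative of $G_R$ is of order $R^{d-1}\asymp\varepsilon/w$.

Choose $N\ge c(R/\ell)^{d-1}$ points $y_i$ on the sphere $|y|=2R$, at mutual distances at least $\ell$. For independent uniform signs $\omega_i$ and a small constant $\eta_1$, set
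$$H=\eta_1\varepsilon\sum_i\omega_i\,\psi\Big(\frac{y-y_i}{\ell}\Big).$$
This function is supported in the annulus and has bounded $s$-Hölder norm. Its gradient is at most $C\eta_1\varepsilon/w$. Choose $\eta_1$ so that the radial derivative of $G_R+H$ remains at least $cR^{d-1}$ on the annulus. Integration in polar coordinates then gives (7) for $G_R+H$.

For another small constant $\eta_2$, define
$$\phi_i(y)=\psi\Big(\frac{y-y_i}{r_1\ell}\Big)\,\psi_0\Big(\frac{\big||y|-2R\big|}{\eta_2w}\Big).$$
On the support of $\phi_i$, we have $H=\eta_1\varepsilon\omega_i$ and $|G_R|\le C\eta_2\varepsilon$. Choose $\eta_2$ so that $\operatorname{sign}g=\omega_i$ there.

The functions $\phi_i$ have disjoint supports. Since $w\le\ell=o(R)$, they satisfy $\int\phi_i\asymp w\ell^{d-1}$, and their derivatives of order $m$ are $O(w^{-m})$. Hence
$$\Delta=\delta\sum_i\omega_i\phi_i,\qquad\delta=\kappa\min\{w^b,(nw\ell^{d-1})^{-1/2}\},$$
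has $b$-Hölder norm at most $C\kappa$.

Flipping one sign changes the law of the full sample by a Kullback–Leibler divergence of at most
$$C\kappa^2n\ell^d\varepsilon^2+Cnw\ell^{d-1}\delta^2\le C\kappa^2 .$$
For small $\kappa$, (9) therefore holds with $\eta\le1/2$. By (8),
$$\mathbb E\,S(\widehat a)\ge2^{-d-1}\delta\sum_i\int\phi_i\ge c\,\delta R^{d-1}w\ge c\,\delta\varepsilon.\qquad\square$$

#### 3.4 Proof of Theorem 3(i)

Let $\alpha$ attain the minimum in (1). Put $\ell=n^{-\alpha}$ and $\ell_b=n^{-1/(2b+d)}$.

- If $\ell\le\ell_b$, Lemma 2 with $w=\ell_b$ gives $c\kappa\lambda^{-3}\ell^s\delta_1$.
- If $\ell>\ell_b$ and $s\le1$, Lemma 2 with $w=\ell$ gives $c\kappa\lambda^{-3}\ell^s\delta_3$.
- If $\ell>\ell_b$ and $s>1$, then $w_*<\ell$. Lemma 3 with $w=\max(w_*,\ell^s)$ gives $c\kappa\,\ell^s\min(\delta_2,\delta_3)$.

By (6), each bound is at least $c\kappa\lambda^{-3}n^{-\xi}$. Neither lemma used the budget constraint on $\widehat a$. $\square$

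### Appendix 4. The corollary, Table 1 and the remarks

Put $\alpha_s=1/(2s+d)$ and $\alpha_b=1/(2b+d)$. For $\alpha\ge\alpha_b$, the first term of the maximum in (1) dominates, and the objective is increasing. For $\alpha\le\alpha_b$ and $s\le1$, the third term dominates. For $s>1$, the third term dominates up to $\alpha_1=1/(2bs+s+d-1)<\alpha_b$, and the second dominates on $[\alpha_1,\alpha_b]$.

The objective is piecewise linear, and $\alpha_1\ge\alpha_s$ exactly when $b\le(s+1)/(2s)$. Evaluating it at the feasible points among $\alpha_s$, $\alpha_1$ and $\alpha_b$ gives Table 1.

**Proof of Corollary 1.** If $b=0$, the first two terms of the maximum coincide. If $b\ge s$, the first dominates on the whole feasible range. Hence $\xi'=\xi$ in all three cases of the corollary, and $\xi=\xi_{\rm prod}$ when $b\ge s$.

Suppose $b<s$. The objective exceeds $\xi_{\rm prod}$ for every $\alpha>\alpha_s$. It also does so at $\alpha_s$, because there the second term exceeds the first if $b>0$, and the third exceeds the first if $b=0$. $\square$

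**Proof of Remark 1.** Add to every effect in Appendix 3 a fixed smooth function $\Delta_0(x_1)$ of small Hölder norm. Choose it nondecreasing, nonconstant on $[-1,1]$, and zero for $|x_1-o_1|\le3\bar q/2$. It vanishes on both balls, so the testing bounds are unchanged.

This adds a constant to $V(A)$. It adds a nonnegative amount to $V(A)-V(a)$, since $\Delta_0(1_A-a)\ge0$ pointwise. All the lower bounds therefore persist. By oddness and the bound $\kappa$ on the original effect, the covariance between the score and the new effect is at least
$$\kappa\,\mathrm{Cov}\{X_1,\Delta_0(X_1)\}-C\kappa^2 .$$
This is a positive constant for small $\kappa$, and $\mathrm{Var}\{\tau(X)\}\le1$. $\square$

**Proof of Remark 2.** Run Appendix 2 with $\widehat{\mathcal N}=\mathcal N$ and $j_0=0$. The initial band is then the whole cube, and $M$ is never used. The same proof gives the shortfall bound with the minimum in (1) taken over $\alpha\ge0$. For $s\le\min(1,d/2)$, the objective is nonincreasing on $[0,\alpha_b]$ and increasing afterwards. Its minimizer $\alpha_b$ is at least $\alpha_s$ when $b\le s$, so the exponent is unchanged. $\square$
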